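# Weight Staleness of Width-Scaled Pruning under Time-Varying Budgets in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Staleness-aware pruning lets a client train the neurons it has neglected longest. Under width scaling, however, a weight between two pruned layers is refreshed only if both of its neurons are retained. We ask how fresh these weights can be kept when the retained fraction $p_t\le\delta$ is revealed one round at a time. For two layers of equal size, ranking neurons by staleness with stable tie-breaking leaves at least a fraction $1-2\delta$ of the weights unrefreshed forever. With random ties and small $\delta$, it needs a load $\sum p_t^2=\Omega(1/\delta)$ to refresh half of them in expectation. We give an online rule, with one counter per neuron, that refreshes every weight in every window of load $1+3\delta$. Unstructured pruning needs load 1, and an excess of order $\delta$ is unavoidable for wide layers. For i.i.d. ratios, the rule's mean squared staleness is within a factor $1+O(\delta)$ of the unstructured optimum. Two further results hold for sufficiently wide layers with nonzero ratios bounded below. A load approaching $5/2$ suffices for ratios up to 1, against a lower bound of 2. For small $\delta$, load $1+O(\delta^{1/5})$ suffices on every architecture, including those with tied masks.**

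***Index Terms*—Federated learning, structured pruning, staleness, online covering**

## I. Introduction

A client in wireless federated learning (FL) often cannot train and upload a full model before the round deadline. Width scaling addresses this by retaining the same fraction $p$ of the neurons in each layer, which reduces computation and upload by the factor $p^2$. The affordable fraction changes with the channel. The mFedDNP framework of Xie *et al.* [1] caches old gradients, bounds the training loss through their squared staleness, and therefore retains the stalest neurons in each layer.

This design counts cost and freshness in different units. The cost is quadratic in $p$ because a weight is trained only when both of its endpoints are retained. The staleness counter of a neuron is nevertheless reset whenever that neuron is retained, although only a fraction $p$ of its incoming weights has been recomputed.

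We therefore ask: *when the channel dictates the widths, can neuron masks keep the weights as fresh as a client that may upload any weights it likes?*

### A. Related Works

Width-scaled submodels have been chosen by fixed [2], random [3], rolling [4] and staleness-based [1], [5] masks. Convergence analyses study how often parameters are covered [6] and the bias of pruned gradients [7]. The closest work is FedBRB [8]. Its authors observed that rolling masks leave many weights untrained, and proposed block-wise rolling, typically for ratios that are powers of $1/2$. Their traversal bound is $n^2$ rounds when the smallest ratio is $1/n$. It does not improve with the total budget of a varying sequence.

With contiguous masks, the problem becomes one of covering a square by axis-parallel squares. Moon and Moser [9] showed that total area 3 suffices offline and is best possible. Januszewski [10] showed that area 4 suffices online. Both results concern a single covering. A guarantee for every window follows from the cyclic H-order of Niedermeier *et al.* [11], which also gives the constant 4. No order that recursively subdivides a rectangle into regular grids has better $\ell_\infty$ locality [12].

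For a single block size, McEliece and Taylor [13] solved the covering problem on the torus, and Erdős and Hanani [14] obtained asymptotically optimal coverings of pairs. Perpetual scheduling has been studied for fixed set systems [15]. We know of no earlier guarantee that approaches the counting bound in every window when block sizes are arbitrary and arrive online.

### B. Motivations and Contributions

Neuron masks need not be contiguous, and this freedom is what we use to go below the geometric constants. Let $\delta$ bound the retained fraction, and call $\sum p_t^2$ the load of a window. Our contributions are the following.

- For two equal layers, we prove that staleness ranking leaves most weights stale when $\delta$ is small. This persists under random tie-breaking.
- For two equal layers, we give an online rule that refreshes all weights within load $1+3\delta$. The order of the excess is optimal for wide layers. The rule also determines the optimal mean squared staleness under i.i.d. ratios up to a factor $1+O(\delta)$.
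- For wide layers and nonzero ratios bounded below, we attain load $5/2+o(1)$ with ratios up to 1. This improves on the constant 4 obtained from [11], and is below the offline constant 3 for contiguous blocks.
- Under the same conditions and for small $\delta$, we attain load $1+O(\delta^{1/5})$ on arbitrary architectures.

These results concern staleness. We make no claim about test accuracy or pruning bias.

### C. Organizations

Section II sets up the model. Section III analyzes staleness ranking and proves lower bounds. Section IV gives the online rules, Section V treats arbitrary architectures, and Section VI lists what remains open. Proofs are collected in the Appendix.

## II. System Model and Problem Formulation

### A. Width-Scaled Pruning

Staleness in [1] is recorded separately for each client and modality, so we fix one of each. Consider two consecutive pruned layers with $R$ neurons each, indexed by $\mathbb Z_R$. Their weights form an $R\times R$ array. For convolutional layers, an entry is the kernel joining two filters.

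In round $t\ge1$, the deadline allows $k_t\in\{0,\dots,R\}$ neurons per layer. The *ratio* is $p_t=k_t/R\le\delta\le1$, with $p_t=0$ if the client is not scheduled. The server selects $k_t$ rows $A_t$ and $k_t$ columns $B_t$, and the weights in $A_t\times B_t$ are *refreshed*. A rule is *online* if $A_t$ and $B_t$ do not depend on future ratios.

As in [1], both layers use the same ratio. Without this constraint, one could keep one layer whole and cycle through the other.

A deeper chain of equal layers is handled by using $A_t$ in the odd layers and $B_t$ in the even layers. Biases and weights attached to unpruned layers are refreshed whenever their neuron is retained, so they inherit any guarantee of complete refresh.

### B. Weight Staleness

For the window of rounds $s+1,\dots,t$, define the *load*
$$W(s,t)=\sum_{u=s+1}^{t}p_u^2,$$
and let $U(s,t)$ be the fraction of weights not refreshed in that window. Any schedule that refreshes at most $k_u^2$ weights in round $u$ satisfies
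$$U(s,t)\ge\big(1-W(s,t)\big)_+ . \tag{1}$$
*Unstructured* pruning may select arbitrary weights. It attains (1) in all windows by cycling through them.

Let $\tau_t(x,y)$ be the number of rounds since weight $(x,y)$ was refreshed, with $\tau_0=0$. The weight-level counterpart of the objective in [1] is
$$J_t=\frac1{R^2}\sum_{x,y}\tau_t(x,y)^2=\sum_{j=1}^{t}(2j-1)\,U(t-j,t). \tag{2}$$
We write $J=\limsup_{T\to\infty}T^{-1}\sum_{t\le T}\mathbb E J_t$.

### C. Problem Formulation

A rule has *refresh budget* $C$ if, for every admissible ratio sequence,
$$W(s,t)\ge C\quad\Longrightarrow\quad U(s,t)=0\qquad\text{for all }s<t.$$
Unstructured pruning has refresh budget 1. We seek online width-scaled rules for which $C$ and $J$ are as small as possible.

## III. Staleness Analysis

We first examine *staleness ranking*, which retains the $k_t$ stalest neurons of each layer. All neurons start with equal staleness.

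**Theorem 1.** *Staleness ranking has the following properties.*

1. *If ties are broken by stably sorting the previous round's order, at most a fraction $2\delta$ of the weights is ever refreshed.*
2. *If $k_t=R/n$ for all $t$ and some integer $n$, exactly a fraction $1/n$ is ever refreshed, however ties are broken.*
3. *Suppose ties are broken uniformly at random, independently across layers and rounds. For every fixed ratio sequence and every window,*
$$1-\mathbb E\,U(s,t)\le 2\delta+2\Big(\sum_{u=s+1}^tp_u^3\Big)^{1/3}\le2\delta+2\big(\delta W(s,t)\big)^{1/3}. \tag{3}$$

The proof is in Appendix A. For $\delta\le1/8$, (3) shows that refreshing half of the weights in expectation requires load $\Omega(1/\delta)$.

The multiset of neuron staleness values depends only on the counts $k_t$. Counts computed from staleness scores and channel states, as in [1], are thus independent of the tie-breaking. Part 3 applies conditionally on them.

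The next bound holds for all rules. It is the classical counting argument for coverings, as in [13].

**Theorem 2.** *Let $n=\lceil1/\delta\rceil<R$. Every width-scaled rule, even one that knows the future, has refresh budget greater than $(1+1/n)(1-n/R)^2$.*

The proof is in Appendix B. As $R\to\infty$, the bound is at least $1+\delta/2$. It tends to $1+\delta$ when $1/\delta$ is an integer, and in particular to 2 when $\delta=1$.

**Remark 1.** Following a fixed order of the weights, such as a space-filling curve, cannot approach budget 1. Suppose two consecutive runs of $\ell$ weights each meet at most $a=\sqrt{C\ell}$ rows and columns, and their union meets at most $\sqrt2a$ of each. View neurons as unit intervals, and enlarge the two row sets and two column sets to measure $a$ inside sets of measure $\sqrt2a$. The resulting squares overlap in area at least $(2-\sqrt2)^2a^2$. Hence $2\ell\le(4\sqrt2-4)C\ell$, that is, $C\ge(1+\sqrt2)/2$, however short the runs are.

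## IV. Online Pruning Rules

### A. The Frontier Rule

Each column keeps a counter recording how far it has advanced through the rows. The rule serves the columns that lag most. This resembles lowest-first placement in online covering [16], except that the selected columns need not be adjacent.

> **Algorithm 1: Frontier Rule**
>
> Initialize $H(y)=0$ for every column $y$. In each round with $k_t\ge1$:
>
> 1. Set $b=\min_yH(y)$.
> 2. Let $B_t$ be $k_t$ columns with the smallest counters, breaking ties arbitrarily.
> 3. Let $A_t=\{b,\dots,b+k_t-1\}\bmod R$.
> 4. Set $H(y)\leftarrow\max\{H(y),\,b+k_t\}$ for $y\in B_t$.

The rule stores $R$ counters and sorts them once per round. It does not need to know $\delta$.

Let $h_t(y)=H(y)/R$ after round $t$. Denote its minimum, mean and maximum over $y$ by $b_t$, $\bar h_t$ and $M_t$, and put $D_t=M_t-b_t$. The key fact is that upload wasted in a round is paid for by an advance of the minimum.

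**Lemma 1.** *In every round,*
$$p_t^2\le(\bar h_t-\bar h_{t-1})+\delta(b_t-b_{t-1}),\qquad D_t^2\le\bar h_t-b_t\le D_t\le\delta. \tag{4}$$

**Theorem 3.** *For every $R$, every ratio sequence bounded by $\delta$ and every window, Algorithm 1 satisfies*
$$U(s,t)\le\frac{\big(1+3\delta-W(s,t)\big)_+}{1+\delta}. \tag{5}$$
*In particular, it has refresh budget $1+3\delta$.*

Both proofs are in Appendix C. Together with Theorem 2, this shows that the optimal refresh budget for wide layers is $1+\Theta(\delta)$, both online and offline. Since (5) is close to (1) in every window, it also controls the objective (2).

**Corollary 1.** *Let the ratios be i.i.d. in $[0,\delta]$ with $\mu=\mathbb Ep_t^2>0$. Let $J^*$ be the infimum of $J$ over all schedules, including unstructured ones that know the future. Then*
$$\frac{(1-\mu)^3}{3\mu^2}\le J^*\le J_{\rm frontier}\le\frac{(1+\delta)^8}{3\mu^2}. \tag{6}$$
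*Independent uniformly random masks give $J=(1-\mu)(2-\mu)/\mu^2$. For $\delta\le1/4$, staleness ranking gives $J=\infty$ with stable ties, and $J\ge\frac14\lfloor1/(512\delta\mu)\rfloor^2$ with random ties.*

The proof is in Appendix D. As $\delta\to0$, the frontier rule is asymptotically optimal and random masks are worse by a factor of 6. Staleness ranking with random ties is worse by a factor $\Omega(\delta^{-2})$.

### B. The Clock Rule

For $\delta>1/2$, a different construction gives a smaller budget on wide layers. Each neuron receives a set of times on a circular clock, such that every row set meets every column set. The use of translates comes from cyclic quorum systems [17]. To serve all ratios at once, we build the sets from the base-four decomposition of Moser and de Bruijn [18]. Below, $|\cdot|$ denotes Lebesgue measure.

**Lemma 2.** *There are compact sets $K_1,K_2\subset[0,1]$ with $K_1+K_2=[0,1]$ and*
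$$|K_i+[0,\ell]|^2\le\tfrac52\ell\qquad(0<\ell\le\tfrac25,\ i=1,2). \tag{7}$$

Place neuron $i$ of each layer at $i/R\in\mathbb R/\mathbb Z$. In round $t$, advance the clock through a closed arc $Z_t$ of length $\ell_t=(2p_t^2/5-1/R)_+$. If $\ell_t>0$, retain the rows in $Z_t-K_1$ and the columns in $Z_t+K_2$. Pad the masks arbitrarily to size $k_t$.

**Theorem 4.** *For every $R$ and all ratios in $[0,1]$, the clock rule respects the size limit $k_t$. It refreshes every weight in each window with*
$$\sum_u\Big(p_u^2-\frac5{2R}\Big)_+\ge\frac52 .$$
*If the nonzero ratios are at least a fixed $p_{\min}>0$, it therefore has refresh budget $5/2+o(1)$ as $R\to\infty$.*

Both proofs are in Appendix E.

## V. Arbitrary Architectures

The preceding rules choose the masks at the two ends of a weight independently. A recurrent layer, or a weight matrix bypassed by an identity shortcut, forces $A_t=B_t$. Odd cycles in the layer graph also prevent the alternation of two masks. In these cases the refresh budget still tends to 1.

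**Theorem 5.** *There are absolute constants $c_0,\delta_0>0$ with the following property. For $0<p_{\min}\le\delta\le\delta_0$, there is $R_0$ such that any network whose pruned layers have at least $R_0$ neurons admits an online rule for ratios in $\{0\}\cup[p_{\min},\delta]$ satisfying:*

1. *At most a fraction $p_t$ of each layer is retained, and layers of equal size receive the same mask.*
2. *Any two neurons, in the same layer or in different layers, are retained together in every window of load at least $1+c_0\delta^{1/5}$.*

The proof is in Appendix F. It combines affine planes, as in [14], with one open cell per size class, as in harmonic bin packing [19]. The statement is asymptotic, and we have not tried to make $R_0$ practical.

## VI. Conclusion

Fresh neurons do not imply fresh weights. For narrow submodels, ranking neurons by staleness leaves most weights stale, while an equally inexpensive online rule is nearly as fresh as unstructured pruning.

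Three quantities remain undetermined for wide layers. The optimal budget for ratios up to 1 lies between 2 and $5/2$. The coefficient of $\delta$ lies between 1 and 3 when $1/\delta$ is an integer. For tied masks, the exponent of the excess lies between $1/5$ and 1.

## Appendix

### A. Proof of Theorem 1

*Part 1.* In each layer, arrange the neurons on $\mathbb Z_R$ in their initial order. Stable ranking is a first-in first-out queue. Both layers therefore retain the same arc $I_t$ of $k_t$ positions, starting where the previous arc ended. A refreshed pair has circular distance at most $\delta R-1$, and such pairs form a fraction at most $2\delta$.

*Part 2.* The first $n$ rounds partition each layer into $n$ groups of distinct staleness. These groups then recur cyclically. Only $n$ disjoint blocks are refreshed, each containing a fraction $1/n^2$ of the weights.

*Part 3.* Assume $V=\sum_{u=s+1}^tp_u^3>0$, since otherwise nothing is refreshed. Random tie-breaking is equivalent to the queue of Part 1 with a random initial order, in which the neurons of $I_u$ are uniformly permuted within $I_u$ after round $u$.

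Work in $L^2(\mathbb Z_R^2)$ with the uniform probability measure. Let $P_u^{(i)}$ average coordinate $i$ over $I_u$ when it lies in $I_u$, and act as the identity elsewhere. Let $G_u$ be multiplication by the indicator of the complement of $I_u\times I_u$. These three operators are commuting orthogonal projections. Their product $\Gamma_u$ is therefore an orthogonal projection, and it has nonnegative entries.

The operator $\Gamma_u$ is the transition kernel of a pair of neurons, killed when their weight is refreshed. Pairs occupy all positions at all times. Hence, for any $g$ with $0\le g\le1$,
$$\mathbb EU(s,t)=\langle1,\Gamma_{s+1}\cdots\Gamma_t1\rangle\ge\langle g,\Gamma_{s+1}\cdots\Gamma_tg\rangle. \tag{8}$$

We use a form of Gao's union bound for projections [20], and include its proof. For orthogonal projections $Q_1,\dots,Q_n$, put
$$g_j=Q_j\cdots Q_1g,\qquad e=\sum_j\|g-Q_jg\|^2,\qquad \Delta=\langle g,g-g_n\rangle .$$
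Telescoping and the Cauchy–Schwarz inequality give
$$\Delta=\sum_j\langle(I-Q_j)g,(I-Q_j)g_{j-1}\rangle\le\sqrt{e\,(\|g\|^2-\|g_n\|^2)}\le\sqrt{2e\Delta}.$$
The last step uses $\|g-g_n\|^2\ge0$. Thus $\Delta\le2e$.

Let $d(x,y)$ be the circular distance divided by $R$. For $\eta>0$, take
$$g=\min\{1,\ (d-\delta+1/R)_+/\eta\}.$$
Comparing a monotone sum with its integral gives
$$1-\|g\|^2\le\frac1R+2\Big(\delta-\frac1R\Big)+\frac{4\eta}3\le2\delta+\frac{4\eta}3 .$$

The function $g$ vanishes on $I_u\times I_u$, so $G_ug=g$. It changes by at most $1/(R\eta)$ between adjacent positions, so its variance along $I_u$ is at most $p_u^2/(12\eta^2)$. Consequently,
$$\|g-\Gamma_ug\|^2\le\sum_{i=1}^2\|g-P_u^{(i)}g\|^2\le\frac{p_u^3}{6\eta^2}.$$
By (8) and the union bound,
$$1-\mathbb EU(s,t)\le2\delta+\frac{4\eta}3+\frac V{3\eta^2}.$$
Choosing $\eta=V^{1/3}$ proves (3). ∎

### B. Proof of Theorem 2

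Take the constant count $k=\lceil R/n\rceil-1$. Then $nk<R$ and $k/R\le\delta$. In $n(n+1)$ rounds, rows are retained $n(n+1)k<(n+1)R$ times in total. Some row is therefore retained at most $n$ times, and it meets at most $nk<R$ columns. This window misses a weight, and its load is
$$n(n+1)k^2/R^2\ge(1+1/n)(1-n/R)^2. \qquad∎$$

### C. Proofs of Lemma 1 and Theorem 3

*Lemma 1.* Counters never decrease, and a round with $p_t=0$ changes nothing. For $p_t>0$, let
$$z=\min\Big\{b_{t-1}+p_t,\ \max_{y\in B_t}h_{t-1}(y)\Big\}.$$
Columns outside $B_t$ already have height at least $z$. Columns in $B_t$ end at height at least $b_{t-1}+p_t\ge z$. Hence $b_t\ge z$.

Each column of $B_t$ gains at least $b_{t-1}+p_t-z$, so
$$\bar h_t-\bar h_{t-1}\ge p_t\big(p_t-(b_t-b_{t-1})\big).$$
Since $p_t\le\delta$, the first inequality of (4) follows.

If $M_t=0$, the remaining inequalities are trivial. Otherwise $M_t=b_{u-1}+p_u$ for some round $u\le t$, and all columns of $B_u$ have height $M_t$ at time $t$. Thus $D_t\le p_u\le\delta$ and $\bar h_t-b_t\ge p_uD_t\ge D_t^2$. Finally, $\bar h_t\le M_t$ gives $\bar h_t-b_t\le D_t$.

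*Theorem 3.* Summing the first inequality of (4) over the window, and then applying the others, gives
$$\begin{aligned}W(s,t)&\le\bar h_t-\bar h_s+\delta(b_t-b_s)\\&\le(1+\delta)(b_t-b_s)+\delta-D_s^2\\&=(1+\delta)(b_t-M_s)+\delta+(1+\delta)D_s-D_s^2\\&\le(1+\delta)(b_t-M_s)+2\delta .\end{aligned}$$
The last step is $(\delta-D_s)(1-D_s)\ge0$. Every column therefore satisfies
$$h_t(y)-h_s(y)\ge b_t-M_s\ge\frac{W(s,t)-2\delta}{1+\delta}.$$

When a counter rises from $H$ to $H'$, the rows $H,\dots,H'-1$ modulo $R$ are refreshed in that column. The refreshed fraction of column $y$ is thus at least $\min\{1,h_t(y)-h_s(y)\}$. This proves (5). ∎

### D. Proof of Corollary 1

By (1) and Jensen's inequality, $\mathbb EU(t-j,t)\ge(1-j\mu)_+$. Substituting into (2) gives
$$J^*\ge\sum_{j\ge1}(2j-1)(1-j\mu)_+\ge\int_0^\infty2x\,(1-\mu-\mu x)_+\,dx=\frac{(1-\mu)^3}{3\mu^2}.$$

For the upper bound, let $S_j=p_1^2+\dots+p_j^2$ and $\nu(w)=\min\{j:S_j>w\}$. By (2) and (5),
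$$(1+\delta)J_{\rm frontier}\le\sum_{j\ge1}(2j-1)\,\mathbb E(1+3\delta-S_j)_+\le\int_0^{1+3\delta}\mathbb E\,\nu(w)^2\,dw .$$

Fix $w$ and put $v=w+\delta^2$, so that $w<S_\nu\le v$. Wald's identities give $\mu\,\mathbb E\nu\le v$ and
$$\mathbb E(S_\nu-\mu\nu)^2=\operatorname{Var}(p_1^2)\,\mathbb E\nu\le\delta^2v .$$
The standard deviation of $\mu\nu$ is therefore at most $\delta^2/2+\delta\sqrt v\le\frac32\delta\sqrt v$. Hence
$$\mu^2\,\mathbb E\nu^2\le v^2+\tfrac94\delta^2v\le(w+3\delta^2)^2 .$$
The integral is at most $(1+3\delta+3\delta^2)^3/(3\mu^2)\le(1+\delta)^9/(3\mu^2)$, which proves (6).

For random masks, $\mathbb EU(t-j,t)=(1-\mu)^j$, and summing (2) gives the stated value. For stable ranking, Theorem 1 gives $U\ge1/2$ in every window, so $J=\infty$. For random ties, (3) and Jensen's inequality give
$$\mathbb EU(t-j,t)\ge\tfrac12-2(\delta\mu j)^{1/3}\ge\tfrac14\qquad\text{for }j\le1/(512\delta\mu).$$
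Substituting into (2) completes the proof. ∎

### E. Proofs of Lemma 2 and Theorem 4

*Lemma 2.* Let $E=\{\sum_{i\ge1}d_i4^{-i}:d_i\in\{0,1\}\}\subset[0,1/3]$. Base-four expansion gives $E+2E=[0,1]$.

The set $E$ lies in $2^j$ intervals of length $4^{-j}/3$. For $0<\ell\le2/3$, choose $j\ge0$ with $z=4^j\ell\in[1/6,2/3]$. On this range $(z+1/3)^2\le3z/2$, so
$$|E+[0,\ell]|^2\le4^{-j}(z+1/3)^2\le\tfrac32\ell .$$
By scaling,
$$|cE+[0,\ell]|^2\le\tfrac32c\ell\qquad(0<\ell\le2c/3). \tag{9}$$

Define
$$K_1=\{0,\tfrac5{27},\tfrac{10}{27}\}+\tfrac5{27}E,\qquad K_2=\{0,\tfrac49\}+\tfrac{10}{27}E .$$
Then $K_1+K_2=\{0,4/9\}+[0,5/9]=[0,1]$.

By (9), the left side of (7) is at most $5\ell/2$ for $K_1$ when $\ell\le10/81$. It is at most $20\ell/9$ for $K_2$ when $\ell\le20/81$. For larger $\ell$, use $K_1\subset[0,35/81]$ and $K_2\subset[0,10/81]\cup[36/81,46/81]$:

| Set | Range of $\ell$ | Bound on the measure of $K_i+[0,\ell]$ |
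|---|---|---|
| $K_1$ | $[10/81,\ 2/5]$ | $35/81+\ell$ |
| $K_2$ | $[20/81,\ 26/81]$ | $20/81+2\ell$ |
| $K_2$ | $[26/81,\ 2/5]$ | $46/81+\ell$ |

The square of each bound is convex in $\ell$ and is at most $5\ell/2$ at both endpoints of its range. This proves (7).

*Theorem 4.* Suppose $\ell_t>0$. For each neuron $x\in Z_t-K_1$, the arc $[x,x+1/R)$ lies in $Z_t-K_1+[0,1/R]$, and these arcs are disjoint. By (7), the number of such neurons is at most
$$R\,|K_1+[0,\ell_t+1/R]|\le Rp_t=k_t .$$
The same argument applies to the columns.

Given a row $x$ and a column $y$, write $y-x\equiv\kappa_1+\kappa_2\pmod1$ with $\kappa_i\in K_i$. Both are retained whenever an arc $Z_t$ of positive length contains the point $x+\kappa_1\equiv y-\kappa_2$. In a window satisfying the hypothesis, the clock advances by at least 1, so some arc contains this point. ∎

### F. Proof of Theorem 5

We first let neurons be points of $[0,1)$. A *request* $p$ permits one mask of measure at most $p$. All masks will be finite unions of intervals. A *sweep* of a set is an online procedure that stops once every pair of its points has shared a mask. Its load includes the last request.

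We use the theorem of Baker, Harman and Pintz [21]: for all sufficiently large $x$, the interval $[x-x^{0.525},x]$ contains a prime.

**Step 1: Two basic sweeps.** Let $X$ be a finite union of intervals of measure $\sigma$.

*(a)* For a prime $q$, split $X$ into $q^2$ equal pieces indexed by $\mathbb F_q^2$. The $q^2+q$ affine lines define subsets of measure $\sigma/q$. Every pair of points lies in one of them.

*(b)* For requests at most $\delta$, the set $X$ can be swept with load at most $10\sigma^2+\delta^2$. If $p\ge\sigma$, retain $X$ and stop. Otherwise, identify $X$ with the unit circle by concatenating and rescaling its intervals. Advance a clock through an arc $Z$ of length $p^2/(10\sigma^2)$, and retain $(Z-K_1)\cup(Z+K_2)$. By (7), this mask has measure at most $p$ in $X$. As in Appendix E, all pairs are covered once the clock has advanced by 1.

**Step 2: An efficient sweep.** We claim that there are absolute constants $c,\delta_1$ with the following property. For $\delta\le\delta_1$ and requests from a finite set $S\subset(0,\delta]$, a set of measure 1 can be swept with load at most $1+c\delta^{1/4}$.

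We induct on the least $j\ge1$ with $\min S>\delta^{2^j}$. Choose a prime $q\in[\delta^{-0.42},2\delta^{-0.42}]$ and put $\varepsilon=\delta^{0.27}$. Call the $q^2+q$ sets given by (a) *cells*. Requests are divided into classes.

- Requests with $qp\le\delta^2$ form one class, which is empty when $j=1$. By induction, applied with the bound $\delta^2$ after rescaling, this class sweeps a cell with load at most $q^{-2}(1+c\delta^{1/2})$.
- For any other request, $\delta^{-0.58}/2\le1/(qp)<\delta^{-2}$. Round $1/(qp)$ up to a power $y$ of $1+\varepsilon$, and let $y$ be its class. Since $0.58\cdot0.475>0.27$, the interval $[y,(1+\varepsilon)y]$ contains a prime $r$ if $\delta_1$ is small. This class sweeps a cell using the lines of (a) of order $r$, each of measure $1/(qr)\le p$. The load is at most $q^{-2}(1+\varepsilon)^4(1+1/r)=q^{-2}(1+O(\delta^{1/4}))$.

There are $O(\varepsilon^{-1}\log(1/\delta))$ classes. Each class works on at most one open cell, and opens an unused cell when it needs one. The sweep stops if all cells are finished.

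Suppose a request needs a new cell and none remains. Every pair not yet covered then lies in the union of the open cells, which has measure
$$\sigma=O\big(\delta^{0.15}\log(1/\delta)\big).$$
Starting with this request, sweep that union by (b). This adds load $O(\delta^{1/4})$.

Summing over the $q^2+q$ cells, the total load is at most $1+c_1\delta^{1/4}+2c\delta^{1/2}$, where $c_1$ is absolute and does not depend on $c$. Taking $c=2c_1$ and $\delta_1^{1/4}\le1/4$ closes the induction.

**Step 3: All windows.** Choose a prime $Q\in[\delta^{-1/5},2\delta^{-1/5}]$. Cycle forever through the $Q^2+Q$ sets given by (a), sweeping each by Step 2. The rescaled requests are at most $2\delta^{4/5}$, which is at most $\delta_1$ if $\delta_0$ is small. Each sweep thus has load at most $\omega=Q^{-2}(1+O(\delta^{1/5}))$.

A window of load greater than $(Q^2+Q+1)\omega$ meets at least $Q^2+Q+2$ sweeps. It contains $Q^2+Q$ complete consecutive sweeps, and hence covers every pair. The threshold is $1+O(\delta^{1/5})$.

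**Step 4: Finite layers.** Replace each nonzero ratio $p$ by the largest power of $1-\delta$ not exceeding $(1-\delta)p$. Only finitely many values result, and the threshold grows by a factor of at most $(1-\delta)^{-4}$.

Each sweep uses a bounded number of requests from a finite set, so only finitely many masks can occur. Let $N_0$ bound the number of intervals in any of them.

In a layer of size $R$, retain neuron $i$ when $i/R$ lies in the mask. At most $(1-\delta)pR+N_0$ neurons are retained. This is at most $pR$ once $R\ge R_0=N_0/(\delta p_{\min})$. Layers of equal size receive the same mask, and any two neurons are retained together by Step 3. ∎
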